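\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Learning Probability Measures with k-Flats\\ of Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a measure on a smooth $d$-manifold in a Hilbert space can be approximated, in Wasserstein distance, by measures carried by $k$ affine flats of a fixed dimension $j$. Under a nondegeneracy condition, which holds for densities embedded by a Gaussian kernel, the error has exact order $(k\log^\nu k)^{-1/\gamma}$. Here $\gamma$ and $\nu$ solve an explicit lattice point problem that depends only on $d$ and $j$. The dependence on $j$ is irregular: for $d\ge2$, flats of dimension up to $2d-2$ achieve no better rate than tangent spaces, dimension $2d-1$ gains exactly one logarithm, and dimension $2d$ gains a power of $k$. We deduce matching upper and lower bounds for k-flats as a measure learning algorithm. The main step is a sharp estimate, uniform over all flats, of the volume of the part of a manifold that lies near a flat.
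\end{abstract}

\section{Introduction and Motivation}

This paper asks how the dimension of the flats affects the accuracy of k-flats, when that algorithm is used to learn a probability measure.

Canas and Rosasco~\cite{CR12} observed that an unsupervised algorithm which fits a set to a sample also yields a measure, namely the projection of the empirical measure onto that set. They list k-means, PCA and k-flats as examples, and analyze k-means for data on a $d$-manifold in a Hilbert space. Their analysis rests on the quantization rate: the best measure with $k$ atoms is at distance of order $k^{-1/d}$ from the population.

For k-flats~\cite{BM00} one must also choose the dimension $j$ of the flats. The usual choice is $j=d$, in imitation of tangent spaces. In a Hilbert space, however, there is room for any $j$, and the choice $j=0$ gives back k-means. What does each additional dimension buy? For a nondegenerate surface ($d=2$), the optimal Wasserstein errors turn out to have the following orders:
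\[
\begin{array}{c|cccccc}
j&0&1&2&3&4&5\\ \hline
\text{error}&k^{-1/2}&k^{-2/3}&k^{-1}&(k\log k)^{-1}&k^{-6/5}&k^{-3/2}
\end{array}
\]
The logarithm at $j=3$ appears because a 3-flat can stay close to the surface on a region shaped like a hyperbolic cross.

The contributions are the following:
\begin{enumerate}[(a)]
\item we find, up to constants, the largest volume of a nondegenerate manifold patch that can lie within distance $\eps$ of one $j$-flat (theorem~\ref{th:tube});
\item we obtain the exact order of approximation by measures on $k$ flats, for all $d$ and $j$ and every $W_p$ with $p<\infty$ (theorem~\ref{th:rate});
\item we prove two-sided bounds for the measure produced by k-flats, valid for every sample, and find how many flats are needed to match the empirical measure (theorem~\ref{th:learn}).
\end{enumerate}
Section~\ref{sec:setup} gives the precise setting and the earlier work, and closes with an outline.

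\section{Setup and Previous work}\label{sec:setup}

Let $\M$ be a compact smooth $d$-manifold, possibly with boundary, embedded in a real separable Hilbert space $\X$. Thus $\M$ is covered by finitely many sets $\Phi(K)$, where $K\subset\RR^d$ is compact and the parametrization $\Phi$ is a smooth map into $\X$ on a neighborhood of $K$. Let $\rho$ be a probability measure on $\M$, and let $\rho_A$ be its absolutely continuous part with respect to volume. We write $\hat\rho_n$ for the empirical measure of a sample $x_1,\dots,x_n$, and $W_p$, $1\le p<\infty$, for the Wasserstein distance defined by the norm of $\X$.

Fix an integer $j\ge0$, and put $N=j+1$ throughout. A \emph{$j$-flat} is an affine subspace of $\X$ of dimension at most $j$. Let $\F_{k,j}$ be the family of unions of $k$ such flats. The best accuracy that they allow is
\[
e_{k,j,p}(\rho)=\inf\{W_p(\rho,\mu):\ \mu(S)=1\text{ for some }S\in\F_{k,j}\}.
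\]

A lower bound needs some nondegeneracy, since $\M$ could lie in a single flat. In the terminology of~\cite{Gro86}, $\M$ is \emph{free of order $N$} at an interior point $\Phi(u)$ if the vectors $\partial^\alpha\Phi(u)$, $1\le|\alpha|\le N$, are linearly independent. Equivalently, every Taylor polynomial of degree $N$ at $u$ is that of $\ell\circ\Phi$ for some continuous affine function $\ell$ on $\X$. The condition is open and does not depend on the chart. Our lower bounds assume that
\begin{equation}\tag{F}\label{free}
\rho_A\text{ gives positive mass to the set where $\M$ is free of order $N$.}
\end{equation}
Our upper bounds do not use this assumption.

For $j=0$, \eqref{free} says only that $\rho_A\neq0$, as in~\cite{CR12}. The same holds for every $j$ if $\M$ is the image of a compact submanifold of $\RR^D$ under the feature map of the Gaussian kernel $e^{-\|x-y\|^2/2}$. Indeed, the associated Hilbert space contains $P(x)e^{-\|x\|^2/2}$ for every polynomial $P$, so it realizes all Taylor polynomials. In general, if $\dim\X\ge\binom{d+N}{d}-1$, an arbitrarily small smooth perturbation makes $\M$ free of order $N$ near any given interior point.

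The constants in $\lesssim$ and $\asymp$, like those denoted $c$ and $C$, may depend on $\M,\rho,j,p$ unless stated otherwise. They never depend on $k$, $n$, the scale $\eps$, the sample or the flats.

\subsection{Approximation by points and by flats}

For $j=0$ the order $k^{-1/d}$ is classical~\cite{Za82,GL00,Gr04}. The learning rate $n^{-1/(2d+4)}$ of~\cite{CR12} has since been improved. For $d\ge5$ and an i.i.d.\ sample from $\rho$, the mean and concentration bounds of~\cite{BLG14,WB19} give
\begin{equation}\label{eq:emp}
W_2(\rho,\hat\rho_n)\le Cn^{-1/d}\quad\text{with probability at least }1-\exp(-cn^{1-4/d}).
\end{equation}

For $j=d$, tangent spaces give the upper bound $O(k^{-2/d})$ in $W_2$. This is the approximation bound in the analysis of k-flats by Canas, Poggio and Rosasco~\cite{CPR12}; see also~\cite{ACM12}.

With the maximal distance in place of an average, the error of the best $k$ flats is the \emph{library width} of $\M$, a variant of Temlyakov's nonlinear width~\cite{Te98}. Bonito et al.~\cite{BCD21} and Guignard and Jantsch~\cite{GJ22} bound it from above for analytic parametric families. They use Taylor polynomials indexed by lower sets on anisotropic boxes. Our upper bound uses the same Taylor flats, and places them at random as in Zador's argument~\cite{Za82}. To our knowledge, neither the exponent for general $j$ nor the presence of logarithmic factors was known.

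\subsection{Volumes of sublevel sets}

The lower bound must deal with all flats, most of which are not spanned by partial derivatives in any chart. This leads to a question from singularity theory. Near an isolated common zero, the volume of the set where several holomorphic functions are all small decays with an exponent given by their log canonical threshold. Howald~\cite{Ho01} computed the threshold for monomials. Demailly and Koll\'ar~\cite{DK01} proved its semicontinuity by means of the Ohsawa--Takegoshi theorem (see also~\cite{PS00}). De Fernex, Ein and Musta\c{t}\u{a}~\cite{dFEM04} bounded it in terms of the colength of the ideal by degenerating to a monomial ideal. By these results, our exponent $\gamma$ is the least threshold of an ideal of colength at most $j+1$ in $d$ variables. We borrow their methods, as well as the comparison of real and complex thresholds through a resolution~\cite{Sa07}.

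We need more than the exponent. The estimate has to be real, to have the correct power of the logarithm, and to be uniform in the flat, because the best flat may vary with $\eps$. The stability theorem of~\cite{DK01} concerns exponents strictly below the threshold. Real estimates are stable under perturbation in two variables~\cite{Ka86}, but not always in three or more~\cite{Va76}. We obtain uniformity by treating the parameter of a curve of flats as one more variable.

\medskip
\noindent{\bf Structure of this paper}. Section~\ref{sec:lattice} defines the exponents and gives the lower bound. Section~\ref{sec:algo} describes the algorithm and the flats against which we compare it. The rates follow in section~\ref{sec:rates}. The proof of the volume estimate and the computation of the exponents are in the Appendix.

\section{Flats, optimal transport and lattice points}\label{sec:lattice}

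For $S\in\F_{k,j}$, let $\pi_S$ send each point to its orthogonal projection on the nearest flat, with ties broken by index. This is a Borel map. The first lemma is the version for flats of lemmas 3.1 and 3.2 of~\cite{CR12}.

\begin{lemma}\label{lem:W}
If $S\in\F_{k,j}$ and $\mu(S)=1$, then
\[
W_p(\rho,\mu)^p\ge\int\dist(x,S)^p\,d\rho(x)=W_p(\rho,\pi_S\rho)^p .
\]
\end{lemma}
\begin{proof}
Every coupling moves $x$ by at least $\dist(x,S)$, and $\pi_S$ moves it by exactly that amount.
\end{proof}

The problem is therefore to cover most of $\M$ with thin neighborhoods of flats. On a box with sides $\eps^{w_1},\dots,\eps^{w_d}$, the term $h^\alpha$ of a Taylor expansion has size $\eps^{\alpha\cdot w}$. The terms that cannot be neglected at accuracy $\eps$ are indexed by
\[
\Lambda(w)=\{\alpha\in\NN^d:\ \alpha\cdot w<1\},\qquad \NN=\{0,1,2,\dots\}.
\]
A $j$-flat can accommodate $j+1$ terms, counting the constant one. Writing $|w|=\sum_iw_i$, we define
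\begin{equation}\label{eq:gamma}
\begin{gathered}
T=\{w\in(0,\infty)^d:\ \#\Lambda(w)\le j+1\},\\
\gamma=\min_{w\in T}|w|,\qquad \nu=\dim\{w\in T:\ |w|=\gamma\}.
\end{gathered}
\end{equation}

To see that this makes sense, call $\Lambda\subset\NN^d$ \emph{admissible} if it is downward closed and $1\le\#\Lambda\le N$. Its elements then have degree less than $N$, so there are finitely many admissible sets. The set $T$ is the union, over admissible $\Lambda$, of the polyhedra
\[
T_\Lambda=\{w\in\RR^d:\ \alpha\cdot w\ge1\text{ for all }\alpha\notin\Lambda,\ |\alpha|\le N\}\subset[1/N,\infty)^d .
\]
So the minimum is attained, on a finite union of polytopes. Put
\[
\psi(\eps)=\eps^\gamma\log^\nu(2+1/\eps),\qquad r_k=\big(k\log^\nu(2k)\big)^{-1/\gamma}.
\]
Then $k\psi(r_k)\asymp1$, and $\psi(t\eps)\gtrsim t^{\gamma/2}\psi(\eps)$ for $t\ge1$. Hence
\begin{equation}\label{eq:psi}
k\psi(tr_k)\gtrsim t^{\gamma/2},\qquad k\psi(r_k/t)\lesssim t^{-\gamma/2}\qquad(t\ge1).
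\end{equation}

One choice of $\Lambda$ serves all the boxes with $w\in T_\Lambda$ at once. The resulting region is
\[
H_\Lambda(\eps)=\{h\in\RR^d:\ |h^\alpha|\le\eps\text{ for all }\alpha\notin\Lambda,\ |\alpha|\le N\}\subset[-\eps^{1/N},\eps^{1/N}]^d .
\]

\begin{lemma}\label{lem:H}
For $0<\eps\le1/2$, every admissible $\Lambda$ satisfies $\vol H_\Lambda(\eps)\lesssim\psi(\eps)$. There is an admissible $\Lambda_*$, independent of $\eps$, with $\vol H_{\Lambda_*}(\eps)\asymp\psi(\eps)$.
\end{lemma}
\begin{proof}
Let $\gamma_\Lambda$ be the minimum of $|w|$ on $T_\Lambda$. It is attained on a bounded face $G$, of dimension $\nu_\Lambda$ say. Put $G_s=\{w\in T_\Lambda:|w|\le\gamma_\Lambda+s\}$. For $0<s\le1$, the set $G_s$ contains $(1-s)G+sG_1$, where $G_1$ has nonempty interior. It also lies within distance $Cs$ of $G$, since $T_\Lambda$ is a polyhedron. So $\vol G_s\asymp s^{d-\nu_\Lambda}$ for $s\le1$, while $\vol G_s\lesssim s^d$ for $s\ge1$. With $L=\log(1/\eps)$, the substitution $|h_i|=\eps^{w_i}$ gives
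\[
\vol H_\Lambda(\eps)=(2L)^d\int_{T_\Lambda}e^{-L|w|}dw
=(2L)^d\eps^{\gamma_\Lambda}\int_0^\infty Le^{-Ls}\vol G_s\,ds\asymp\eps^{\gamma_\Lambda}L^{\nu_\Lambda}.
\]
Finally, $\gamma=\min\gamma_\Lambda$ and $\nu=\max\{\nu_\Lambda:\gamma_\Lambda=\gamma\}$.
\end{proof}

The exponents can be found by solving finitely many linear programs. The next lemma gives them in the most relevant range.

\begin{lemma}\label{lem:values}
The exponents~\eqref{eq:gamma} satisfy
\[
(\gamma,\nu)=\begin{cases}
(d-j/2,\ 0)&\text{if }0\le j\le d,\\
(d/2,\ 0)&\text{if }d\le j\le2d-2,\\
(d/2,\ 1)&\text{if }j=2d-1\text{ and }d\ge2.
\end{cases}
\]
For $j\ge2d$ we have $\gamma\le d/2-1/6$. As $j\to\infty$ with $d$ fixed, $\gamma\sim d\,(d!\,j)^{-1/d}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:values}.\end{proof}

\subsection{Lower bounds}

The main technical result says that no flat stays close to a free patch on a region of larger order of volume than $H_{\Lambda_*}(\eps)$.

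\begin{theorem}\label{th:tube}
Suppose that $\M$ is free of order $N$ at $\Phi(u_*)$. There are a ball $B$ centered at $u_*$ and a constant $C$ such that, for every $j$-flat $F$ and every $\eps>0$,
\[
\vol\{u\in B:\ \dist(\Phi(u),F)\le\eps\}\le C\psi(\eps).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:tube}.\end{proof}

\begin{theorem}\label{th:lower}
Assume~\eqref{free}. For every $k\ge1$, every probability measure $\mu$ carried by a union of $k$ $j$-flats satisfies $W_p(\rho,\mu)\ge c\,r_k$.
\end{theorem}
\begin{proof}
Countably many of the patches $\Phi(B)$ of theorem~\ref{th:tube} cover the free set, so one of them has positive $\rho_A$-mass. Truncating the density gives a measure $\rho'\le\rho$, of mass $a>0$, which is the image under $\Phi$ of a measure on $B$ with density at most $1$. For $S\in\F_{k,j}$ and $t\ge1$, theorem~\ref{th:tube} and~\eqref{eq:psi} give
\[
\rho'\{x:\dist(x,S)\le r_k/t\}\le Ck\psi(r_k/t)\le C't^{-\gamma/2}.
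\]
Fix $t$ so large that this is at most $a/2$. Then $\int\dist(x,S)^pd\rho\ge(a/2)(r_k/t)^p$, and lemma~\ref{lem:W} applies.
\end{proof}

The bound allows $\mu$ to be chosen with full knowledge of $\rho$. It therefore applies to every estimator carried by $k$ flats, including mixtures of $k$ Gaussians whose covariances have rank at most $j$.

\section{k-Flats as an algorithm for learning a probability measure}\label{sec:algo}

Given a sample, k-flats minimizes $n^{-1}\sum_i\dist(x_i,S)^2$ over $S\in\F_{k,j}$. A minimizer exists, since the sample has finitely many partitions and PCA gives the best flat for each part. We let $\hat S_k$ be any set in $\F_{k,j}$ whose cost is within a fixed factor of the minimum, and allow constants to depend on that factor. Following~\cite{CR12}, the learned measure is $\pi_{\hat S_k}\hat\rho_n$. By lemma~\ref{lem:W},
\begin{equation}\label{eq:erm}
W_2(\hat\rho_n,\pi_{\hat S_k}\hat\rho_n)\lesssim e_{k,j,2}(\hat\rho_n).
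\end{equation}

To bound the right-hand side we exhibit good competitors. For a parametrization $\Phi$ and a point $y$ in its domain, define the $j$-flat
\[
F_y=\Phi(y)+\operatorname{span}\{\partial^\alpha\Phi(y):\ \alpha\in\Lambda_*,\ \alpha\ne0\}.
\]
Choose $0<\delta\le1/2$ so that $K'=K+[-\delta,\delta]^d$ lies in the domain of $\Phi$.

\begin{lemma}\label{lem:taylor}
If $u\in K$, $\eps\le\delta^N$ and $u-y\in H_{\Lambda_*}(\eps)$, then $y\in K'$ and $\dist(\Phi(u),F_y)\le C\eps$.
\end{lemma}
\begin{proof}
Put $h=u-y$. Since $|h_i|\le\eps^{1/N}\le\delta$, the segment from $y$ to $u$ lies in $K'$. Taylor's formula gives
\[
\Phi(u)=\sum_{|\alpha|<N}\frac{h^\alpha}{\alpha!}\,\partial^\alpha\Phi(y)+O(\eps).
\]
The terms with $\alpha\in\Lambda_*$ add up to a point of $F_y$, and each of the others is $O(\eps)$.
\end{proof}

Together with lemma~\ref{lem:H}, this shows that theorem~\ref{th:tube} is sharp as $\eps\to0$.

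For example, when $d=2$ and $j=3$, the flat has directions $\partial_1\Phi$, $\partial_2\Phi$ and $\partial_1^2\Phi$. It serves the region
\[
|h_1|^3\le\eps,\qquad|h_2|^2\le\eps,\qquad|h_1h_2|\le\eps .
\]
Every coordinate box in this region has area $O(\eps)$, but the region itself has area of order $\eps\log(1/\eps)$. A tiling by such boxes would miss the logarithm, which is why we place the flats at random.

\section{Learning rates}\label{sec:rates}

We first settle the population problem, and then turn to the algorithm.

\subsection{Approximation rates for unions of flats}

\begin{theorem}\label{th:rate}
Let $j\ge0$ and $1\le p<\infty$. Every probability measure $\rho$ on $\M$ satisfies $e_{k,j,p}(\rho)\le Cr_k$, with $C$ independent of $\rho$. If~\eqref{free} holds, then for all $k\ge1$,
\[
e_{k,j,p}(\rho)\asymp\big(k\log^\nu(2k)\big)^{-1/\gamma}.
\]
\end{theorem}
\begin{proof}
The lower bound is theorem~\ref{th:lower}. For the upper bound it suffices to treat one patch $\Phi(K)$. Indeed, dividing the flats among finitely many patches changes only the constant, and bounded values of $k$ are trivial.

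Let $y_1,\dots,y_k$ be independent and uniform on $K'$, and let $S=\bigcup_iF_{y_i}$. By lemmas~\ref{lem:H} and~\ref{lem:taylor}, for every $u\in K$ and $\eps\le\delta^N$,
\[
\Pr\{\dist(\Phi(u),S)>C\eps\}\le\Big(1-\frac{\vol H_{\Lambda_*}(\eps)}{\vol K'}\Big)^k\le e^{-ck\psi(\eps)} .
\]
Enlarge $C$ so that $C\delta^N$ exceeds the diameter of $\Phi(K')$. The probability is then zero for $\eps>\delta^N$. By~\eqref{eq:psi},
\[
\EE\dist(\Phi(u),S)^p\lesssim r_k^p\Big(1+\int_1^\infty t^{p-1}e^{-ct^{\gamma/2}}dt\Big)\lesssim r_k^p ,
\]
uniformly in $u$. Integrate against $\rho$, choose a realization of $S$ that is no worse than the average, and apply lemma~\ref{lem:W}.
\end{proof}

By lemma~\ref{lem:values}, the rate is $k^{-2/(2d-j)}$ for $j\le d$. For $d\ge2$ it stays at $k^{-2/d}$ up to $j=2d-2$, becomes $(k\log k)^{-2/d}$ at $j=2d-1$, and improves by a power of $k$ at $j=2d$.

The exponent of the library width follows as well. If $\M$ is free of order $N$ at some point, then
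\[
r_k\lesssim\inf_{S\in\F_{k,j}}\ \sup_{x\in\M}\dist(x,S)\lesssim k^{-1/\gamma}.
\]
The left inequality is theorem~\ref{th:lower} for normalized volume. For the right one, take $w\in T_{\Lambda_*}$ with $|w|=\gamma$, cover each $K$ by $O(\eps^{-\gamma})$ translates of $\prod_i[-\eps^{w_i},\eps^{w_i}]$, and use lemma~\ref{lem:taylor}. The two sides have the same order whenever $\nu=0$.

\subsection{Learning rates of k-flats}

\begin{theorem}\label{th:learn}
Assume~\eqref{free}. For all $k,n\ge1$ and every sample in $\M^n$,
\[
W_2(\rho,\pi_{\hat S_k}\hat\rho_n)\asymp r_k+W_2(\rho,\hat\rho_n).
\]
If $d\ge5$ and the sample is i.i.d.\ from $\rho$, then with probability at least $1-\exp(-cn^{1-4/d})$, simultaneously for all $k$,
\[
W_2(\rho,\pi_{\hat S_k}\hat\rho_n)\asymp\big(k\log^\nu(2k)\big)^{-1/\gamma}+n^{-1/d}.
\]
\end{theorem}
\begin{proof}
Write $W$ for the left-hand side. The upper bound of theorem~\ref{th:rate} applies to $\hat\rho_n$. With~\eqref{eq:erm} and the triangle inequality, it gives $|W-W_2(\rho,\hat\rho_n)|\le Cr_k$. Theorem~\ref{th:lower} gives $W\ge cr_k$. Hence $W_2(\rho,\hat\rho_n)\le(1+C/c)W$, and the first claim follows. For the second, use~\eqref{eq:emp} and the bound $W_2(\rho,\hat\rho_n)\gtrsim n^{-1/d}$, which is theorem~\ref{th:lower} with $j=0$.
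\end{proof}

Thus, for $d\ge5$, k-flats matches the empirical measure up to constants exactly when
\[
k\gtrsim n^{\gamma/d}/\log^\nu n .
\]
For k-means this requires $k\gtrsim n$. Lines need $n^{1-1/(2d)}$ flats. Every dimension from $d$ to $2d-2$ needs $\sqrt n$, and dimension $2d-1$ needs $\sqrt n/\log n$. The output may still have $n$ atoms, but it is described by $k(j+1)$ vectors of $\X$, together with a label and $j$ coordinates for each atom.

We have not determined leading constants, nor the logarithmic factor in the library width when $\nu>0$. The order of freeness in~\eqref{free} may be larger than necessary. Manifolds that violate~\eqref{free} can admit faster rates, and for them we prove only the upper bounds.

\appendix

\section{Proof of theorem~\ref{th:tube}}\label{app:tube}

Let $\Pol$ be the space of real polynomials of degree at most $N$ in $d$ variables, with the Euclidean norm of the coefficients. For a subspace $V\subset\Pol$, put
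\[
Z(V,\eps)=\{h\in\RR^d:\ \max_i|h_i|^N\le\eps,\ \ |P(h)|\le\eps\|P\|\text{ for all }P\in V\}.
\]
The polynomial form of the theorem is the following.

\begin{theorem}\label{th:poly}
There is $C=C(d,j)$ such that $\vol Z(V,\eps)\le C\psi(\eps)$ for every subspace $V\subset\Pol$ of codimension at most $N$ and every $0<\eps\le1/2$.
\end{theorem}

We first deduce theorem~\ref{th:tube} from this statement, and then prove it in three steps.

\subsection{Reduction to polynomials}

Take $u_*=0$, and let $B$ be a small closed ball around $0$. It suffices to treat small $\eps$. By freeness there is a linear map $P\mapsto\ell_P$, from $\Pol$ to the continuous affine functions on $\X$, such that $f_P=\ell_P\circ\Phi$ has Taylor polynomial $P$ at $0$. The Lipschitz constant of $\ell_P$ is at most $C\|P\|$. Moreover,
\begin{equation}\label{eq:close}
\|f_P-P\|_{C^N(B)}\le\eta\|P\|,
\end{equation}
where $\eta\to0$ as $B$ shrinks. The choice of $B$ below will not depend on the flat.

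Given a $j$-flat $F$, let $V_F=\{P:\ell_P|_F=0\}$. The affine functions on $F$ form a space of dimension at most $N$, so $V_F$ has codimension at most $N$. On the set $E=\{u\in B:\dist(\Phi(u),F)\le\eps\}$ we have
\begin{equation}\label{eq:small}
|f_P(u)|\le C\eps\|P\|\qquad(P\in V_F).
\end{equation}

\emph{The set $E$ is covered by at most $N$ balls of radius $C\eps^{1/N}$ centered in $E$.} Suppose that $u_0,\dots,u_N\in E$ have mutual distances at least $r>0$. We use Kergin interpolation at these points~\cite{Ke80,Mi80}:
\[
\mathcal Kf(u)=\sum_{i=0}^N\int_{\Delta_i}D^if\Big(u_0+\sum_{l=1}^it_l(u_l-u_0)\Big)[u-u_0,\dots,u-u_{i-1}]\,dt ,
\]
where $\Delta_i=\{t\in[0,1]^i:\sum_lt_l\le1\}$ and the term $i=0$ is $f(u_0)$. The operator $\mathcal K$ is a linear projection of $C^N(B)$ onto $\Pol$, and $\mathcal Kf(u_l)=f(u_l)$ for every $l$. The formula bounds its norm by a constant $C(d,N)$ whenever $B$ lies in the unit ball.

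By~\eqref{eq:close}, if $B$ is small enough, the map $P\mapsto\mathcal Kf_P=P+\mathcal K(f_P-P)$ is invertible on $\Pol$, with inverse of norm at most $2$. The polynomials
\[
Q_i(u)=\prod_{l\ne i}\frac{\langle u-u_l,u_i-u_l\rangle}{\|u_i-u_l\|^2}
\]
have norm at most $Cr^{-N}$ and satisfy $Q_i(u_l)=\delta_{il}$. Solving $\mathcal Kf_{P_i}=Q_i$ gives polynomials with $\|P_i\|\le Cr^{-N}$ and $f_{P_i}(u_l)=\delta_{il}$. There are $N+1$ of them, so some combination $\sum_ia_iP_i$ with $\max_i|a_i|=1$ lies in $V_F$. Then~\eqref{eq:small} gives $1\le C\eps r^{-N}$. Consequently, for a large constant $C'$, a maximal $C'\eps^{1/N}$-separated subset of $E$ has at most $N$ points. This proves the covering claim.

Let $y$ be the center of one of these balls. Let $J_yP$ be the Taylor polynomial of degree $N$ of $h\mapsto f_P(y+h)$ at $h=0$. Since $J_0$ is the identity, $\|J_y^{-1}\|\le2$ for all $y\in B$ if $B$ is small enough. If $y+h\in E$ and $\|h\|\le C\eps^{1/N}$, then Taylor's formula and~\eqref{eq:small} give
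\[
|(J_yP)(h)|\le C\eps\|P\|\le2C\eps\|J_yP\|\qquad(P\in V_F).
\]
So the part of $E$ in this ball lies in $y+Z(J_yV_F,C\eps)$. Theorem~\ref{th:poly} now gives $\vol E\lesssim\psi(\eps)$. \qed

\subsection{A fixed system of polynomials}

We use two classical results.

\emph{Extension}~\cite{OT87}. Let $D\subset\CC^m\times\CC$ be a bounded pseudoconvex open set, with slices $D_t=\{z:(z,t)\in D\}$. Every square integrable holomorphic function $f$ on $D_0$ extends to a holomorphic function $\tilde f$ on $D$ with $\int_D|\tilde f|^2\le C_0\int_{D_0}|f|^2$. The constant $C_0$ depends only on $m$ and on an upper bound for the diameter of $D$.

\emph{Resolution}~\cite{Hi64}. Let a nonzero ideal of $\RR[z_1,\dots,z_m]$ be given. There is a projective birational morphism $\sigma$ from a smooth variety to affine $m$-space, defined over $\RR$, which is an isomorphism away from the zero set of the ideal. It pulls the ideal back to the ideal of a divisor whose support has simple normal crossings.

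\begin{lemma}\label{lem:initial}
Let $g_1,\dots,g_r$ be real polynomials in $m$ variables, among which is a positive power of each variable. Give the variables positive integer weights $\omega=(\omega_1,\dots,\omega_m)$, and suppose that each $g_i$ has a unique monomial $z^{\beta_i}$ of least weight. Put
\[
M(\eps)=\vol\{x\in(0,\infty)^m:\ x^{\beta_i}<\eps\text{ for all }i\}.
\]
Then, for all small $\eps$ and a constant $C$ depending on the polynomials,
\[
\vol\{x\in\RR^m:\ \max_i|g_i(x)|<\eps\}\le CM(C\eps).
\]
\end{lemma}
\begin{proof}
Write $|g|=\max_i|g_i|$. The sublevel sets of $|g|$ lie in neighborhoods that shrink to the origin. We may therefore assume that $|g(0)|=0$, since otherwise they are eventually empty. For $0<s\le1$, let $\Omega_s=\{z\in\CC^m:|g(z)|<s\}$.

\emph{Step 1. There is a holomorphic function $G$ on $\Omega_s$ with}
\begin{equation}\label{eq:G}
G(0)=1,\qquad\int_{\Omega_s}|G|^2\le CM(Cs^2).
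\end{equation}
Write $t^\omega z=(t^{\omega_1}z_1,\dots,t^{\omega_m}z_m)$. Then $\tilde g_i(z,t)=t^{-\omega\cdot\beta_i}g_i(t^\omega z)$ is a polynomial, and $\tilde g_i(z,0)$ is a nonzero multiple of $z^{\beta_i}$. Let $A=\max_i2^{\omega\cdot\beta_i}$ and
\[
D=\{(z,t):\ |t|<1,\ \max_i|\tilde g_i(z,t)|<As\}.
\]
This set is pseudoconvex and contains $\{0\}\times\{|t|<1\}$. It is bounded uniformly in $s\le1$, because the pure powers among the $g_i$ are unchanged by the deformation. The substitution $x_l=|z_l|^2$ shows that $\vol D_0\le\pi^mM(Cs^2)$.

Extend the constant $1$ from $D_0$ to a holomorphic $\tilde G$ on $D$ with $\int_D|\tilde G|^2\le C_0\vol D_0$. By subharmonicity, the integral of $|\tilde G(0,t)|^2$ over the annulus $1/2<|t|<1$ is at least $3\pi/4>1$. Hence some $t$ in this annulus satisfies $\tilde G(0,t)\ne0$ and
\[
\int_{D_t}|\tilde G(z,t)|^2dz\le C_0\,|\tilde G(0,t)|^2\vol D_0 .
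\]
By the choice of $A$ we have $t^{-\omega}\Omega_s\subset D_t$. Since $|t|<1$, a change of variables shows that $G(z)=\tilde G(t^{-\omega}z,t)/\tilde G(0,t)$ satisfies~\eqref{eq:G}.

\emph{Step 2. Passing to real volumes.} Let $\sigma$ resolve the ideal $(g_1,\dots,g_r)$, whose complex zero set is $\{0\}$. Each real point of $\sigma^{-1}(0)$ is the center of a complex coordinate polydisc $\{\max_l|v_l|<1\}$, whose real points are those with real coordinates, and on which
\[
|g(\sigma(v))|\asymp|v^a|,\qquad|\det\sigma'(v)|\asymp|v^b|
\]
for some $a,b\in\NN^m$ with $a\neq0$. For such a chart put
\[
I(\eta)=\int_{\{x\in(0,1)^m:\ x^a<\eta\}}x^b\,dx .
\]
By properness, the images of the real parts of finitely many of these charts cover a punctured neighborhood of $0$ in $\RR^m$. So for small $\eps$,
\begin{equation}\label{eq:real}
\vol\{x\in\RR^m:|g(x)|<\eps\}\le C\sum_{\text{charts}}I(C_1\eps).
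\end{equation}

For a small constant $c>0$, in each chart $\sigma$ maps the complex set $R=\{v:\max_l|v_l|<1,\ |v^a|<cs\}$ into $\Omega_s$, injectively outside a null set. This set is a union of polydiscs centered at $0$. On each centered torus in $R$, the mean of $|G\circ\sigma|^2$ is therefore at least $|G(\sigma(0))|^2=1$. It follows that
\[
\int_{\Omega_s}|G|^2\gtrsim\int_R|G\circ\sigma|^2|v^b|^2\ge\int_R|v^b|^2=\pi^mI(c^2s^2),
\]
where the last step substitutes $x_l=|v_l|^2$. Choose $s$ with $c^2s^2=C_1\eps$, and combine this with~\eqref{eq:G} and~\eqref{eq:real}.
\end{proof}

\subsection{Volumes in families}

The constant in lemma~\ref{lem:initial} depends on the polynomials. To remove this dependence we need to know how volumes vary with parameters.

Below, \emph{definable} means globally subanalytic. This includes all semialgebraic sets and functions. We use the following standard facts (see~\cite{DM96} for the first two).
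\begin{enumerate}
\item \emph{Choice.} A definable family of nonempty sets has a definable selection.
\item \emph{Puiseux expansion.} For small $\tau>0$, a definable function of $\tau$ is a convergent Laurent series in $\tau^{1/l}$, for some integer $l\geq1$, with finitely many negative powers.
\item \emph{Preparation}~\cite{Pa94,LR97}. Given finitely many definable functions $f_i(y,x)$ with $x\in\RR$, their domain has a finite partition into definable cells whose fibers over $y$ are points or open intervals. On each cell of the second kind,
\[
f_i(y,x)=c_i(y)\,|x-\theta(y)|^{q_i}\,U_i(y,x).
\]
Here $q_i\in\mathbb Q$, the functions $c_i$ and $\theta$ are definable, $\theta$ is the same for all $i$, $x\ne\theta(y)$ on the cell, and $U_i$ lies between two positive constants.
\end{enumerate}

Comte, Lion and Rolin~\cite{CLR00} showed that volumes in definable families are polynomials in definable functions and their logarithms. We need a version without cancellation, which their method also gives. Call a function a \emph{positive term} if it has the form $a\prod_{i=1}^r\log b_i$, with $a\ge0$ and $b_i\ge2$ definable.

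\begin{lemma}\label{lem:terms}
Let $(Z_y)_{y\in Y}$ be a definable family of subsets of $[-1,1]^d$. Then $\vol Z_y$ is comparable, uniformly on $Y$, to a finite sum of positive terms.
\end{lemma}
\begin{proof}
The indicator function of the family is a positive term, and we integrate it one variable at a time. It suffices to show that, if a positive term $a\prod_i\log b_i$ in $(y,x)$ has a finite integral over $x\in[-1,1]$ for every $y$, then this integral is comparable to a finite sum of positive terms in $y$.

Prepare $a$ and the $b_i$ together, and consider a cell with interval fibers. The variable $t=|x-\theta(y)|$ ranges over an interval $(t_0(y),t_1(y))$ with definable endpoints $0\le t_0<t_1<\infty$. On the cell, $a\asymp c_0(y)t^q$ and $b_i\asymp c_i(y)t^{q_i}$. We may restrict to those $y$ with $c_0(y)>0$. After multiplying $c_i$ by a constant, we may also assume that $c_it^{q_i}\ge2$. With $s=\log t$, we then have
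\[
\log b_i\asymp\lambda_i(s):=\log c_i(y)+q_is\ge\log2 .
\]
So the integral over the fiber is comparable to
\[
c_0\int_{s_0}^{s_1}e^{(q+1)s}\prod_i\lambda_i(s)\,ds,\qquad s_0=\log t_0,\quad s_1=\log t_1 .
\]
Put $\kappa=1-t_0/t_1\asymp\min(1,s_1-s_0)$. Note that $\lambda_i(s)\le(1+C|s-s'|)\lambda_i(s')$ for any two finite points $s,s'$ of $[s_0,s_1]$.

If $q>-1$, the integral is therefore comparable to $c_0t_1^{q+1}\kappa\prod_i\lambda_i(s_1)$. If $q\le-1$, finiteness forces $t_0>0$. For $q<-1$, the integral is comparable in the same way to $c_0t_0^{q+1}\kappa\prod_i\lambda_i(s_0)$. For $q=-1$, a positive affine function is at least a third of its maximum on the middle third of the interval. So the integral is comparable to
\[
c_0\,(s_1-s_0)\prod_i\max\{\lambda_i(s_0),\lambda_i(s_1)\},
\]
and $s_1-s_0\asymp\kappa\log(2t_1/t_0)$. In each case we obtain a positive term, which we extend by zero to the other values of $y$.
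\end{proof}

\subsection{Proof of theorem~\ref{th:poly}}

Let $m=\dim\Pol-N$. Let $Y$ be the set of tuples $y=(P_1,\dots,P_m,\eps)$ in which the $P_l$ are orthonormal in $\Pol$ and $0<\eps\le1/2$. Consider the semialgebraic family
\[
Z_y=\{h:\ \max_i|h_i|^N\le\eps,\ \max_l|P_l(h)|\le\eps\},\qquad v(y)=\vol Z_y .
\]
Every $V$ of codimension at most $N$ contains such an orthonormal family. So it suffices to prove that $v(y)\lesssim\psi(\eps)$ on $Y$.

\emph{Step 1. Along every definable curve $y(\tau)$ in $Y$,}
\begin{equation}\label{eq:arc}
v(y(\tau))=O\big(\psi(\eps(\tau))\big)\qquad(\tau\to0^+).
\end{equation}
In this step the constants may depend on the curve. The claim is clear if $\eps(\tau)$ has a positive limit. Otherwise, by Puiseux expansion and a change of parameter, we may assume that the coefficients of the polynomials $P_l(h,\tau)$ are analytic at $\tau=0$, and that $\eps=\tau^q$ for an integer $q\ge1$.

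The polynomials $P_l(\cdot,0)$ are orthonormal, hence linearly independent. Give $h_i$ the weight $(N+1)^i$, so that the monomials of degree at most $N$ have distinct weights. Give $\tau$ an integer weight larger than all of these. By Gaussian elimination, there are $m$ constant linear combinations of the $P_l(h,\tau)$ whose values at $\tau=0$ have distinct monomials of least weight, say $h^{\alpha_1},\dots,h^{\alpha_m}$. Discard from these combinations all terms divisible by $\tau^q$. This leaves polynomials $g_l(h,\tau)$, and $h^{\alpha_l}$ is the unique monomial of least weight in $g_l$.

We apply lemma~\ref{lem:initial}, in the $d+1$ variables $(h,\tau)$, to the system
\begin{equation}\label{eq:system}
g_1,\dots,g_m,\qquad h^\alpha\ \ (|\alpha|=N),\qquad\tau^q .
\end{equation}
If $s$ is small, $0<\tau<s$ and $h\in Z_{y(\tau)}$, then every member of~\eqref{eq:system} is $O(s^q)$ at $(h,\tau)$. If some $\alpha_l=0$, then $g_l(0,0)\ne0$, so $Z_{y(\tau)}$ is empty for small $\tau$ and we are done.

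Otherwise, let $\Lambda$ be the set of $\alpha$ with $|\alpha|<N$ such that $h^\alpha$ is divisible by none of the $h^{\alpha_l}$. This set is downward closed and contains $0$. It omits at least $m$ of the $m+N$ exponents of degree at most $N$, so it is admissible. For small $\eta$, the monomial volume in lemma~\ref{lem:initial} therefore satisfies
\[
M(\eta)\le\eta^{1/q}\vol H_\Lambda(\eta)\lesssim\eta^{1/q}\psi(\eta),
\]
by lemma~\ref{lem:H}. Lemma~\ref{lem:initial} and Fubini's theorem now give
\[
\int_0^sv(y(\tau))\,d\tau\lesssim s\,\psi(s^q).
\]
By lemma~\ref{lem:terms} and Puiseux expansion, for small $\tau$ the function $v(y(\tau))$ either vanishes or is comparable to a power of $\tau$ times a power of $\log(1/\tau)$. Hence
\[
v(y(s))\lesssim\frac1s\int_{s/2}^sv(y(\tau))\,d\tau\lesssim\psi(s^q),
\]
which is~\eqref{eq:arc}.

\emph{Step 2. The bound is uniform.} We use the following form of \L ojasiewicz's inequality. Suppose that $f\ge0$ and $b\ge2$ are definable on $Y$, that $f$ is bounded, and that $f\to0$ along every definable curve on which $b\to\infty$. Then $f\le Cb^{-\kappa}$ for some $\kappa>0$. Indeed, the function $R\mapsto\sup\{f(y):b(y)\ge R\}$, with $\sup\emptyset=0$, is definable and nonincreasing. It tends to zero by definable choice, so it is $O(R^{-\kappa})$ by Puiseux expansion.

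Let $a\prod_{i=1}^r\log b_i$ be one of the positive terms that lemma~\ref{lem:terms} provides for $v$. By inserting constant factors $\log2$ and sorting pointwise, we may assume that $r>\nu$ and $b_1\ge\dots\ge b_r$. Put $A=a\eps^{-\gamma}$. Along any definable curve we have $\log(1/\eps)=O(\log(1/\tau))$, so~\eqref{eq:arc} gives
\begin{equation}\label{eq:A}
A\prod_{i=1}^r\log b_i=O\big(\log^\nu(1/\tau)\big).
\end{equation}

First, $A$ is bounded on $Y$. Otherwise definable choice would give a curve with $A\ge1/\tau$, contradicting~\eqref{eq:A}. Below we work where $A>0$, and take $C$ so large that $C/A\ge2$.

Second, suppose that $b_{\nu+1}\to\infty$ along a definable curve. Then $\log b_i\gtrsim\log(1/\tau)$ for $i\le\nu+1$, and~\eqref{eq:A} forces $A\to0$. \L ojasiewicz's inequality gives $A\le Cb_{\nu+1}^{-\kappa}$, so
\[
\log b_i\lesssim\log(C/A)\qquad(i>\nu).
\]

Third, $a\log b_1\lesssim v\le2^d$. So the same inequality gives $a\le Cb_1^{-\kappa}$, and hence
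\[
\log b_i\lesssim\log(C/A)+\log(1/\eps)\lesssim\log(C/A)\,\log(1/\eps)\qquad(i\le\nu).
\]

These estimates are uniform on $Y$. Multiplying them, we obtain
\[
a\prod_{i=1}^r\log b_i\lesssim A\log^r(C/A)\cdot\eps^\gamma\log^\nu(1/\eps)\lesssim\psi(\eps),
\]
because $A$ is bounded. Summing over the finitely many terms completes the proof. \qed

\section{Proof of lemma~\ref{lem:values}}\label{app:values}

Write $e_1,\dots,e_d$ for the standard basis of $\RR^d$, and $w^\circ=(1/2,\dots,1/2)$.

\emph{The range $j\le d$.} For $w\in T$, let $a_i$ be the number of positive multiples of $e_i$ in $\Lambda(w)$. Then $\sum_ia_i\le j$ and $w_i\ge1/(a_i+1)\ge1-a_i/2$. So $|w|\ge d-j/2$. Equality forces every $w_i$ to be $1$ or $1/2$, which leaves finitely many points. It is attained when $j$ coordinates equal $1/2$ and the others equal $1$.

\emph{The range $d\le j\le2d-1$.} Here $w^\circ\in T$. Consider any $w\in(0,\infty)^d$ with $|w|\le d/2$ and $w\ne w^\circ$. We may assume that its least coordinate is $w_1=1/2-\delta$, where $0<\delta<1/2$. Let
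\[
s=\#\{i:w_i<1/2\},\qquad b=\#\{i:w_i\ge1/2+\delta\},\qquad b'=\#\{i:w_i\ge1\}.
\]
Then $b'\le b$, and
\begin{equation}\label{eq:balance}
0\ge|w|-d/2\ge-s\delta+(b-b')\delta+b'/2 .
\end{equation}
In particular $b\le s$. The set $\Lambda(w)$ contains $d-b'$ vectors $e_i$ and $d-b$ vectors $e_1+e_i$. It also contains the $s(s-1)/2$ vectors $e_i+e_l$ with $2\le i\le l$ and $w_i,w_l<1/2$. So the number of its nonzero elements is at least
\[
R=2d-b-b'+s(s-1)/2 .
\]

Suppose first that $b\le s-1$, so that $R\ge2d+(s-1)(s-2)/2-b'$. If $\delta\le1/6$, then~\eqref{eq:balance} gives $b'\le\lfloor s/3\rfloor\le(s-1)(s-2)/2$, and $R\ge2d$. If $\delta>1/6$, then $\Lambda(w)$ also contains $3e_1$, and $b'\le s-1$ gives
\[
R+1\ge2d+1+(s-1)(s-4)/2\ge2d .
\]
In both cases $w\notin T$.

Suppose next that $b=s$. Then $b'=0$ and equality holds throughout~\eqref{eq:balance}. So $|w|=d/2$, and every coordinate of $w$ belongs to $\{1/2-\delta,\,1/2,\,1/2+\delta\}$. Such points lie on finitely many segments. Moreover, $R=2d+s(s-3)/2\ge2d-1$.

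It follows that $\gamma=d/2$ in the whole range, that $w^\circ$ is the only minimizer for $j\le2d-2$, and that $\nu\le1$ for $j=2d-1$. If $d\ge2$ and $0<\delta\le1/6$, then for
\[
w=(1/2-\delta,\ 1/2+\delta,\ 1/2,\dots,1/2)
\]
the set $\Lambda(w)$ has exactly $2d-1$ nonzero elements. Hence $\nu=1$ for $j=2d-1$.

\emph{The range $j\ge2d$.} For $w=(1/3,1/2,\dots,1/2)$, the nonzero elements of $\Lambda(w)$ are the $2d$ vectors $e_i$ and $e_1+e_i$. So $\gamma\le d/2-1/6$.

\emph{Large $j$.} The cubes $\alpha+[0,1)^d$ with $\alpha\in\Lambda(w)$ cover the simplex $\{x\ge0:x\cdot w<1\}$. As in~\cite{dFEM04}, every $w\in T$ therefore satisfies
\[
j+1\ge\frac1{d!\prod_iw_i}\ge\frac{(d/|w|)^d}{d!}.
\]
Conversely, for an integer $r\ge1$, the point $(1/r,\dots,1/r)$ belongs to $T$ whenever $\binom{r-1+d}{d}\le j+1$. These two bounds give $\gamma\sim d\,(d!\,j)^{-1/d}$. \qed

\medskip
The last two entries of the table in the introduction come from listing the admissible sets for $d=2$. If $(1,1)\notin\Lambda$, then $\gamma_\Lambda\ge1$. Up to symmetry, the other sets with at most six elements have row lengths $(2,2)$, $(3,2)$, $(3,3)$, $(4,2)$ and $(3,2,1)$. Their values of $\gamma_\Lambda$ are $1$, $5/6$, $5/6$, $3/4$ and $2/3$, each attained at a single point. So $(\gamma,\nu)=(5/6,0)$ for $j=4$, and $(\gamma,\nu)=(2/3,0)$ for $j=5$.

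\end{document}
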